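\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\al}[2]{\langle #1;\,#2\rangle}

\title{Cutting a Cake in Public:\\ Only Two Agents Need to Move Simultaneously}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ortega and Segal-Halevi remove the obvious manipulations of the moving knife procedure by making the agents cut simultaneously. We ask whether simultaneous moves are necessary, when all answers are public and obvious manipulations must be absent after every history. We settle the question for proportional divisions of the whole cake into intervals, among agents who value every interval positively. For $n=2$ they are necessary: no finite deterministic mechanism that questions one agent at a time will do, whatever its queries. For every $n\geq 3$ they are not: we construct such a mechanism with $O(n\log n)$ cut and evaluation queries, asked at points of the mechanism's choice. The simultaneous \emph{leftmost leaves} mechanism shows the opposite pattern. Once losing cuts are public, it meets the requirement only for $n=2$.
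\end{abstract}

\section{Introduction}

People who divide a cake around a table hear each other's answers. Each answer rules out some valuations of the speaker, and so changes the best and the worst that the listeners can expect. A lie that was risky at the start may become safe later on.

\citet{OS} use this effect to compare cake-cutting procedures. Following \citet{TM}, they call a manipulation \emph{obvious} if it improves the best case or the worst case of the manipulator. They find obvious manipulations in cut-and-choose, and in the middle of the last diminisher and moving knife procedures. Their remedy is \emph{leftmost leaves}, a version of the moving knife in which the agents cut simultaneously. It gives every agent an interval worth at least $1/n$ and is not obviously manipulable (NOM).

This raises a question about the remedy itself. \emph{Do the agents have to move simultaneously?} Or can a mechanism question them one at a time, in public, deliver connected proportional pieces, and never reach a history at which the speaker has an obvious manipulation?

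We answer this question for agents who value every interval positively. With two agents simultaneous moves cannot be avoided, even if arbitrary queries are allowed (Theorem~\ref{thm:two}). With three or more agents they can be avoided, using $O(n\log n)$ Robertson--Webb queries at arbitrary points (Theorem~\ref{thm:main}). This is the order of queries that deterministic proportional division needs when incentives are ignored.

For $n\geq3$ we know of no earlier connected proportional Robertson--Webb mechanism that is NOM after every public history, even with simultaneous moves. In particular leftmost leaves is not, because the losing cuts of one period restrict the cuts of the next (Theorem~\ref{thm:ll}).

\section{Related Literature}

Strategy-proof Robertson--Webb mechanisms cannot be proportional, even for strictly positive valuations \citep{BM}. Three lines of work on weaker requirements are close to ours.

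The first concerns obviousness in extensive forms, which begins with \citet{Li}. Our starting point is \citet{OS}, and all our references are to the 2019 version of that paper. \citet{AKV23} study NOM in extensive forms for single-parameter agents with payments.

The second concerns what a manipulator knows. \citet{MO} pointed out that a discrete moving knife differs from the continuous one because it discloses the losing cuts, and they hide these cuts by cryptography. Theorem~\ref{thm:ll} is essentially their observation, stated for obvious manipulations. \citet{BST} show that the moving knife is NOM when run as a direct mechanism, where nothing is disclosed. \citet{HST} measure how many of the other agents' reports one must know in order to manipulate safely. In our setting it is the mechanism that supplies this knowledge, and it cannot withhold any answer.

The third obtains NOM by planting very good and very bad outcomes in a given algorithm \citep{PV,AKV24}. We borrow this idea. Those mechanisms are direct, so the planted outcomes need only be possible at the start. Ours must remain possible as information accumulates, and the agent whose answer finally removes them must have no obvious reason to lie. We also use the algorithm of \citet{EP}, and a chain of nominations in the spirit of impartial selection \citep{HM}.

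\section{Model}

\subsection{Outcomes, agents and types}

The cake is $[0,1]$ and there are $n\geq 2$ agents. The \emph{type} of agent $j$ is a non-atomic probability measure $u_j$ on the cake. Types are \emph{hungry}: every interval of positive length has positive value. An \emph{allocation} divides the whole cake into $n$ intervals, one per agent. We ignore endpoints, and say that two sets \emph{meet} if their intersection has positive length.

For $0\leq k\leq n$, let $x_j^k$ be the point with $u_j([0,x_j^k])=k/n$. The interval $[x_j^{k-1},x_j^k]$ is the $k$-th \emph{share} of $j$. His \emph{median} is the point that divides the cake into halves of equal value.

\subsection{Extensive forms and mechanisms}

A \emph{mechanism} $M$ is a rooted tree whose leaves are labelled with allocations. At every other node, each \emph{active} agent answers one query about his type, and the answers determine the next node. All answers are public. We write $\Theta_j(h)$ for the set of types that agree with the answers given by $j$ before node $h$. Answers must be consistent, so this set is never empty. Every profile $u$ of types leads to a leaf after finitely many steps, and $M_j(u)$ is the piece of $j$ at that leaf.

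A mechanism is \emph{proportional} if $u_j(M_j(u))\geq 1/n$ for all $u$ and $j$. It is \emph{sequential} if one agent is active at each node. In a \emph{Robertson--Webb} mechanism, each query asks either for the value of an interval, or for the point at which an interval with a given left end reaches a given value. The mechanism may name any points in its queries and allocations. This is a common convention, but it is more permissive than that of \citet{OS}, whose queries refer only to earlier cut points.

\subsection{Manipulations}

As in \citet{OS}, an agent manipulates by answering according to another type. A mechanism is \emph{publicly NOM} if, for every node $h$, every agent $j$ active at $h$ and all $u_j,u_j'\in\Theta_j(h)$,
\begin{align}
\inf_{u_{-j}\in\Theta_{-j}(h)} u_j\bigl(M_j(u_j',u_{-j})\bigr)&\leq \inf_{u_{-j}\in\Theta_{-j}(h)} u_j\bigl(M_j(u_j,u_{-j})\bigr),\label{eq:inf}\\
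\sup_{u_{-j}\in\Theta_{-j}(h)} u_j\bigl(M_j(u_j',u_{-j})\bigr)&\leq \sup_{u_{-j}\in\Theta_{-j}(h)} u_j\bigl(M_j(u_j,u_{-j})\bigr).\label{eq:sup}
\end{align}
This implies ordinary NOM, in which $u_{-j}$ is unrestricted. To see it, group the profiles $u_{-j}$ by the first node at which $j$ is active.

Every finite sequence of consistent answers is truthful for some type. We may therefore build $u_{-j}$ one answer at a time, and we say that \emph{the others can} bring about the resulting outcome. In a proportional mechanism, each of the following conditions implies \eqref{eq:inf} and \eqref{eq:sup} at $h$.
\begin{itemize}
\item \emph{Truth is dominant} at $h$: it is optimal against each $u_{-j}\in\Theta_{-j}(h)$.
\item Agent $j$ is \emph{exposed} at $h$: for all $u_j,u_j'\in\Theta_j(h)$, the left side of \eqref{eq:inf} is at most $1/n$ and the right side of \eqref{eq:sup} equals $1$.
\end{itemize}

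\section{Results}

In each period of leftmost leaves, the $k$ remaining agents simultaneously mark off, from the left, $1/k$ of their value for the remaining cake. An agent with the lowest mark leaves with the piece he marked. The last agent takes the rest.

\begin{theorem}\label{thm:ll}
With all marks public, leftmost leaves is publicly NOM if and only if $n=2$.
\end{theorem}

\begin{proof}
For $n=2$ only the root has active agents, and both are exposed there. An opponent who marks near $0$ leaves a truthful agent almost everything. An opponent who has the agent's true type leaves him at most $1/2$.

Let $n\geq3$. Agent $a$ is uniform, and agent $b$ has $x_b^1=0.9$. The other $n-2$ agents have a common type whose $(n-2)$-th share ends at a point $x<1/n$. The marks of $a$ are never below $1/n$ and those of $b$ are never below $0.9$. So the others leave first, and $a$ and $b$ are asked to halve $[x,1]$.

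The first mark of $b$ has shown that he values $[x,0.9]$ at less than $1/n$ and $[0.9,1]$ at $1-1/n$. His next mark must therefore exceed $0.9$. If $a$ is truthful, he surely receives $[x,(1+x)/2]$, where $(1+x)/2<2/3$. His earlier marks all lie left of $(1+x)/2$, so the answer $0.9$ is consistent with them, and it surely yields $[x,0.9]$. Both \eqref{eq:inf} and \eqref{eq:sup} fail.
\end{proof}

Ordinary NOM of leftmost leaves is not affected. The example concerns the period-by-period lemmas of \citet{OS}, which treat the next marks of the rivals as unrestricted.

For two agents, the simultaneous move in leftmost leaves is indispensable.

\begin{theorem}\label{thm:two}
For two hungry agents, no sequential mechanism that divides the whole cake into intervals is both proportional and publicly NOM. This holds for arbitrary queries.
\end{theorem}

\begin{proof}
Suppose that $M$ is such a mechanism. By proportionality and hungriness, at every profile the cut $z$ satisfies
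\begin{equation}\label{eq:med}
\text{median of the left holder}\ \leq\ z\ \leq\ \text{median of the right holder}.
\end{equation}
Call a node \emph{open} if both agents have consistent types with medians arbitrarily close to $1$, or both have consistent types with medians arbitrarily close to $0$. The root is open, and by \eqref{eq:med} no leaf is. Hence the path of two uniform agents contains an open node $h$ followed by a node $h'$ that is not open. Say agent 1 is active at $h$.

At $h$, agent 1 can pretend to have a median very close to one end, and agent 2 may have a median closer still. By \eqref{eq:med}, agent 1 then receives almost all the cake. So by \eqref{eq:sup}, the best case of the truthful uniform agent 1 equals $1$. As $\Theta_2(h')=\Theta_2(h)$, there is a sequence of types in $\Theta_2(h')$ against which the length of his piece tends to $1$. Passing to a subsequence and reflecting the cake if necessary, we may assume that he always holds the left piece.

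By \eqref{eq:med}, the medians of these types tend to $1$. Since $h'$ is not open, the medians of all types in $\Theta_1(h')$ are at most some $\rho<1$. Take from the sequence a type $w'$ with median $m>\rho$, and then a type $w$ for which the cut is some $z>m$.

When agent 1 is uniform, agent 2 must be active at $h'$ or later. Otherwise $w'$ would also lead to the cut $z$, contrary to \eqref{eq:med}. Let $g$ be the first such node. Then $w,w'\in\Theta_2(g)$ and $\Theta_1(g)\subseteq\Theta_1(h')$. At $g$, the worst case of a truthful agent of type $w$ is at most $w([z,1])$. If he pretends to be $w'$, his median exceeds that of every type in $\Theta_1(g)$, so by \eqref{eq:med} his piece contains $[m,1]$. Since $w([m,1])>w([z,1])$, inequality \eqref{eq:inf} fails at $g$.
\end{proof}

Our main result is that this impossibility does not extend to any larger group.

\begin{theorem}\label{thm:main}
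For $n\geq3$ hungry agents, there is a sequential Robertson--Webb mechanism that divides the whole cake into intervals, is proportional and publicly NOM, and asks $O(n\log n)$ queries.
\end{theorem}

Three comments precede the proof. First, the order of the query bound is optimal. Every deterministic proportional Robertson--Webb protocol needs $\Omega(n\log n)$ queries in the worst case, even with no incentive requirement \citep{EdP}.

Second, additional agents help because they can be indifferent. With two agents there is one cut, and both care where it falls. With more agents, a cut can be placed by somebody whose piece does not touch it.

Third, the mechanism must avoid learning too much. An agent can hope for almost the whole cake only while all his rivals might be content with slivers at its ends. For $n\geq4$ we find a proportional allocation while leaving about half of each agent's value unexplored, next to one end (Section~\ref{sec:four}). For $n=3$ this construction leaves too little unexplored, and we use a different one (Section~\ref{sec:three}).

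\section{Proof of Theorem \ref{thm:main} for Four or More Agents}\label{sec:four}

\subsection{Signals}

Suppose that no point of an agent's earlier queries or answers lies in the interior of an interval $I$. His value for $I$ can then be redistributed within $I$ without affecting consistency. In particular he can \emph{concentrate} $I$ on a part of positive length, that is, put all but an arbitrarily small fraction of its value there.

We use this freedom to let agents send messages. Each agent will have a designated interval, his \emph{dial}. To obtain a \emph{signal}, the mechanism takes an interval $I$ as above within the dial, asks for its value, and asks the agent to cut it into halves of equal value. The signal is the relative position of the cut in $I$, a number in $(0,1)$. By a fixed surjection it can select an element of a finite set, of an interval, or of a union of these. Every signal is consistent with the earlier answers, and it reveals nothing about how value is spread within the intervals outside the dial that are used below. A truthful agent has no control over his signal, so \eqref{eq:inf} and \eqref{eq:sup} must be checked at these nodes too.

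\subsection{The mechanism}

Let $n\geq4$ and $\ell=\lfloor n/2\rfloor\geq2$. The mechanism finds a default allocation and then puts one alternative to a vote.

\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item Assign the positions $1,\dots,n$ by the recursion of \citet{EP}. Initially all agents compete for all positions. If a group competes for the positions $\alpha+1,\dots,\beta$, where $\beta-\alpha\geq2$, its members mark $x_j^\gamma$ in turn, for $\gamma=\lfloor(\alpha+\beta)/2\rfloor$. The $\gamma-\alpha$ members with the lowest marks go on to compete for the positions up to $\gamma$, and the others for the rest. Ties are broken by index.

For $1\leq k<n$, the agents in positions $k$ and $k+1$ have both marked their point $x^k$, and the mark of the former is weakly lower. Let $d_k$ be the former mark if $k<\ell$ and the latter if $k\geq\ell$. Put $d_0=0$ and $d_n=1$. The \emph{default} $X$ gives $[d_{k-1},d_k]$ to the agent in position $k$. This piece contains his $k$-th share, which is his dial.

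\item Four nominations are made by signal, and nobody may name himself. Agent 1 names an agent $e$, who names an agent $e'$, who names the \emph{proposer} $p$, who names the \emph{candidate} $i$.

\item The candidate marks all his remaining points $x_i^k$.

\item The proposer signals one of the \emph{plans} of Lemma~\ref{lem:plans} below. A plan consists of allocations $Y^\lambda$, for $\lambda\in(0,1)$, and an \emph{adjuster} $q\neq p$. The adjuster then signals $\lambda$.

\item Each agent $j\neq i$ in turn evaluates $X_j$ and $Y^\lambda_j$. The outcome is $Y^\lambda$ if all of them strictly prefer it, and $X$ otherwise.
\end{enumerate}

The agents in positions $1,\dots,\ell$ are \emph{left agents} and the others are \emph{right agents}. There are at least two of each. The first mark made by $j$ is his \emph{central mark} $x_j^\ell$. His marks in Step 1 divide the cake into his \emph{cells}. Each cell is worth at least $1/n$ to him, and his dial is a cell. So is his \emph{reserve}, which is $[x_j^\ell,1]$ for a left agent and $[0,x_j^\ell]$ for a right agent. The reserve is worth at least $\ell/n$ and is not contained in $X_j$.

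\begin{lemma}\label{lem:accept}
Suppose that $j$ has given only his Step 1 marks and signals. He has a consistent type that strictly prefers an interval $Y$ to $X_j$ if either
\begin{enumerate}[label=(\alph*)]
\item $Y\setminus X_j$ meets his reserve, or
\item $Y\setminus X_j$ has positive length and $X_j\setminus Y$ contains none of his cells.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that the cells contained in $X_j$ are together worth at most $(\ell-1)/n$. Let $k$ be the position of $j$. If $k\in\{1,n\}$, then $X_j$ is a single share. Otherwise $X_j$ contains neither his first nor his last cell, which settles the case $k\leq\ell$. If $\ell+2\leq k<n$, then $X_j$ starts at $x_j^{k-1}$, so the total is at most $(n-k)/n\leq(\ell-1)/n$. If $k=\ell+1$, then his last cell is worth $\lceil(n-\ell)/2\rceil/n$, so the total is at most $\lfloor(n-\ell)/2\rfloor/n\leq(\ell-1)/n$.

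Now fix a consistent type. We change it only within cells other than the dial.

(a) Concentrate the reserve on its part in $Y\setminus X_j$, and every other cell not contained in $X_j$ on its part outside $X_j$. Up to arbitrarily small errors, $Y$ is worth at least $\ell/n$ and $X_j$ at most $(\ell-1)/n$.

(b) Some cell meets $Y\setminus X_j$, and it is not the dial. Concentrate it on its part in $Y\setminus X_j$. Concentrate every other cell except the dial on its part outside $X_j\setminus Y$. Up to arbitrarily small errors, $Y\setminus X_j$ is worth at least $1/n$, and $X_j\setminus Y$ is worth as much as its intersection with the dial. This last value is fixed and below $1/n$, because the type is hungry and the intersection is not the whole dial.
\end{proof}

\subsection{The plans}

Let $3\eta$ be the least distance between distinct points among $0$, $1$ and all Step 1 marks. Put $T^\lambda=[1-\lambda\eta/2,\,1]$ if $p$ is a left agent, and $T^\lambda=[0,\,\lambda\eta/2]$ if he is a right agent. We require a plan to satisfy the following for every $\lambda$.
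\begin{enumerate}[label=(P\arabic*)]
\item The proposer receives $T^\lambda$.
\item The piece of the adjuster does not depend on $\lambda$.
\item The piece of the candidate contains one of his shares.
\item At the start of Step 5, every $j\neq i$ has a consistent type that strictly prefers $Y_j^\lambda$ to $X_j$.
\end{enumerate}

\begin{lemma}\label{lem:plans}
If $p$ is a left agent, the following plans exist.
\begin{enumerate}[label=(\roman*)]
\item For each $z$ with $0<z<\min(\eta,x_i^1)$, a plan with $q\neq i$ in which the piece of $i$ contains $[z,\,1-\lambda\eta]$.
\item For each share of $i$, other than the first, that ends at or before his rightmost Step 1 mark, a plan that gives him exactly this share.
\item A plan that gives $i$ exactly his first share, provided that $x_i^1$ lies left of every non-central Step 1 mark of every right agent other than $i$. The proviso always holds if $i$ is a left agent.
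\end{enumerate}
The mirror statements hold if $p$ is a right agent.
\end{lemma}

\begin{proof}
Besides Lemma~\ref{lem:accept} and the presence of two agents on each side, we use the following facts about Step 1. The cuts of $X$ are marks. The agent in position $k$ holds his $k$-th share, and nothing more if $k\in\{1,n\}$. No central mark of a left agent exceeds that of a right agent. These facts are invariant under reflection, so it suffices to treat a left proposer.

Let $A$ be the set of left agents other than $i$ and $p$, and let $B\neq\emptyset$ be the set of right agents other than $i$. In every plan $p$ receives $T^\lambda$, and the members of $A$, if any, divide $[1-\lambda\eta,\,1-\lambda\eta/2]$ into equal lengths. The interval $[1-\eta,1]$ lies in the reserve of every left agent and outside his default piece. So Lemma~\ref{lem:accept}(a) gives (P4) for $p$ and for $A$, even if a piece is later enlarged. It likewise gives (P4) for any right agent whose piece meets $[0,\eta]$.

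(i) The members of $B$ divide $[0,z]$ into equal lengths, and $i$ receives the remaining interval. It contains his second share, since $x_i^2\leq x_i^\ell<1-\eta$. Any member of $B$ can be the adjuster.

In (ii) and (iii) the adjuster is $i$. Let $f$ be the leftmost member of $A$ in the division above or, if $A$ is empty, the agent in position $n$. In the latter case $i$ is a left agent, so $f\in B$ and $|B|\geq2$.

(ii) Let $[y,y']$ be the share. The members of $B\setminus\{f\}$ divide $[0,y]$ into intervals that all meet $[0,\eta]$. Agent $f$ takes all the unassigned cake to the right of $y'$. It remains to check (P4) for $f$ when $A$ is empty. He then receives $[y',\,1-\lambda\eta/2]$, and $y'\leq x_i^\ell\leq x_f^\ell<x_f^{n-1}=d_{n-1}$. He gains $[y',d_{n-1}]$ and loses only $T^\lambda$, so Lemma~\ref{lem:accept}(b) applies.

(iii) Let $y=x_i^1$ and let $\pi$ be the position of $i$. If $i$ is a left agent, then $y<x_i^\ell\leq x_j^\ell$ for all $j\in B$, which gives the proviso. Note also that
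\begin{equation}\label{eq:y}
y<d_{\max(\pi,\ell)}.
\end{equation}
Indeed $y<x_i^\pi\leq d_\pi$ if $\pi>1$, and $y=d_1<d_\ell$ if $\pi=1$.

Starting at $y$, give consecutive intervals to the members of $B$ in the order of their positions. The interval of the agent in position $k$ ends at $d_k+\eta$ if $k<\pi$, and at $d_k-\eta$ if $k>\pi$. The gap after the last of these intervals is added to the piece of $f$.

If $k>\pi$, the interval starts at $y$, at $d_{\pi-1}+\eta$ or at $d_{k-1}-\eta$. By \eqref{eq:y} and the choice of $\eta$, it starts left of $d_{k-1}$. The agent thus gains some cake and loses at most $[d_k-\eta,d_k]$, which is shorter than any cell.

If $k<\pi$, the agent gains $[d_k,d_k+\eta]$. For $k>\ell+1$ he loses only $[d_{k-1},d_{k-1}+\eta]$. For $k=\ell+1$, the proviso shows that all his cells except the reserve end to the right of $y$. In particular $y<d_k$, and the part of his default piece left of $y$ contains no cell. In every case Lemma~\ref{lem:accept}(b) applies.
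\end{proof}

\subsection{Incentives}

The default is proportional. If $Y^\lambda$ replaces it, the candidate receives a share by (P3) and everybody else gains. So the mechanism is proportional. Step 1 uses $O(n\log n)$ queries and the other steps use $O(n)$. It remains to check \eqref{eq:inf} and \eqref{eq:sup}.

\begin{lemma}\label{lem:exposed}
The active agent is exposed throughout Step 1, the first three nominations, and Step 3.
\end{lemma}

\begin{proof}
Let $j$ be active, with true type $u_j$ and pretended type $u_j'$, possibly equal. Marks and shares refer to $u_j'$.

From any node of Step 1, the others can make $j$ the candidate with any given proposer $p\neq j$. Indeed, they can ensure $e\neq j$, which is automatic if $j=1$. Then $e$ names some $e'\notin\{e,j,p\}$, which is possible as $n\geq4$. Next $e'$ names $p$, who names $j$. The same argument applies when $j$ is making the first nomination. If $j$ is making the second, $e'$ can name a proposer other than $j$. If he is making the third, the proposer differs from him by the rules. So at all the nodes in question, $j$ is the candidate or the others can make him so.

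The others can then select a plan of kind (i) with $z$ and $\lambda$ as small as they like, and approve it by (P4). Hence the right side of \eqref{eq:sup} equals $1$.

For \eqref{eq:inf}, it suffices that the others can reach a plan that gives $j$ exactly a share of true value at most $1/n$. There are three cases.

\emph{Agent $j$ is about to make his central mark.} One of his $n$ shares has true value at most $1/n$. By symmetry, suppose that it lies left of his central mark. The others arrange for a left proposer. If the share is not the first, plan (ii) gives it to him. For the first share we need the proviso of (iii). Nobody has made a non-central mark yet, so each right agent other than $j$ can place all such marks to the right of $x_j^\ell$. Plan (iii) then exists.

\emph{Agent $j$ is at a later node of Step 1.} His side is now determined. By symmetry, suppose that he is a left agent. The types $u_j$ and $u_j'$ have the same central mark, so one of his first $\ell$ shares has true value at most $1/n$. The others arrange for a left proposer, and plan (ii) or (iii) gives him that share.

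\emph{Step 1 is over.} Now $u_j$ and $u_j'$ agree on all Step 1 marks, but the others may not control the side of the proposer. By symmetry, suppose that the proposer is a left agent. If $j$ is a left agent too, argue as in the previous case. If $j$ is a right agent, consider his shares between his central mark and his rightmost Step 1 mark. There is at least one, their average true value is $1/n$, and plan (ii) exists for each.
\end{proof}

Three kinds of nodes remain.

\emph{The proposer names the candidate or the plan.} By (P1) he ends with $X_p$ or with some $T^\lambda$, and these intervals do not depend on either signal. So no pretended type has a best case above
\[
\max\Bigl\{u_p(X_p),\ \sup_\lambda u_p(T^\lambda)\Bigr\}.
\]
The truth attains this bound, because in any plan the adjuster can signal any $\lambda$ and the other voters can approve. The truth also guarantees $u_p(X_p)$. No pretended type guarantees more, since $u_p(T^\lambda)\to0$ as $\lambda\to0$.

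\emph{The adjuster signals $\lambda$.} By (P2) he ends with $X_q$ or with a fixed interval $Y_q$. Whatever he signals, the other voters can all approve. The proposer can also refuse, by concentrating his reserve outside $T^\lambda$. If $q=i$, both pieces are therefore possible whatever he pretends. If $q\neq i$, the truth has worst case $u_q(X_q)$ and best case $\max\{u_q(X_q),u_q(Y_q)\}$, and neither can be improved.

\emph{An agent votes in Step 5.} His answers only determine whether he blocks a fixed alternative, so truth is dominant.

This proves Theorem~\ref{thm:main} for $n\geq4$. \qed

\section{Proof of Theorem \ref{thm:main} for Three Agents}\label{sec:three}

We write $\al{jkl}{z,z'}$ for the allocation that gives $[0,z]$, $[z,z']$ and $[z',1]$ to $j$, $k$ and $l$ respectively. An agent \emph{chooses} among finitely many options when he evaluates his piece in each and the mechanism selects the best one, breaking ties in a fixed order. Signals are as before.

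The mechanism begins with the following \emph{opening}.
\begin{enumerate}
\item The agents mark their medians in turn. Name them $a,b,c$ so that the medians satisfy $m_a\leq m_b\leq m_c$.
\item Agent $a$ marks $x=x_a^1$. Then agent $c$ marks $y=x_c^2$.
\item Agent $b$ marks $s=x_b^1$ and $t=x_b^2$, and signals one of the applicable endings.
\end{enumerate}
Thus $x<m_a\leq m_b\leq m_c<y$ and $s<m_b<t$. The dials of $a$, $b$ and $c$ are $[x,m_a]$, $[s,m_b]$ and $[m_c,y]$.

There are four endings: A, B and their mirror images, obtained by reflecting the cake and exchanging $a$ with $c$. Ending A and its mirror image apply when $x\leq s$ and $t\leq y$. Ending B applies when $s<x$, and its mirror image when $t>y$. So some ending always applies.

Call an ending \emph{sound} if it has three properties:
\begin{itemize}
\item it is proportional;
\item inequalities \eqref{eq:inf} and \eqref{eq:sup} hold at all its nodes;
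\item whatever type $b$ pretends to have, $a$ and $c$ can give him exactly any one of $[0,s]$, $[s,t]$ and $[t,1]$, and they can also give him an interval of length arbitrarily close to $1$.
\end{itemize}

\subsection{Ending A}

Here $x\leq s<t\leq y$.
\begin{enumerate}
\item Agent $b$ signals a point $e\in[m_b,t)$.
\item Agent $c$ marks $r=x_c^1$. If $r\geq s$, put $z=y$. If $r<s$, he signals a point $z\in[t,1)$.
\item Agent $a$ chooses among $[0,x]$, $[z,1]$ and, if $r\leq e$, also $[e,t]$.
\begin{itemize}
\item If he chooses $[0,x]$, the outcome is $\al{abc}{x,y}$.
\item If he chooses $[e,t]$, the outcome is $\al{cab}{e,t}$.
\item If he chooses $[z,1]$, he signals $d\in\{r,s\}$. The outcome is $\al{bca}{d,z}$ if $r\geq s$, and $\al{cba}{d,z}$ if $r<s$.
\end{itemize}
\end{enumerate}

\begin{lemma}\label{lem:A}
Ending A is sound.
\end{lemma}

\begin{proof}
The pieces of $b$ and $c$ always contain one of their shares, and $a$ may choose his own first share. So the ending is proportional. Truth is dominant for $a$, since he selects from a fixed menu and his signal does not affect his piece.

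Agent $a$ can choose any option on his menu. The intervals $[e,t]$ and $[z,1]$ are disjoint parts of $[m_a,1]$, which is worth $1/2$ to him. He can concentrate this value on either of them, or give each at most $1/4$.

Consider a node of $c$. Whatever he pretends, $a$ can hold him to $[y,1]$, which is worth $1/3$. This gives \eqref{eq:inf}. His piece always lies in $[0,e]$, $[s,y]$ or $[y,1]$. If $[0,e]$ is worth more than $1/3$ to him, his true mark satisfies $r<e$, and $a$ can give him $[0,e]$. If $[s,y]$ is worth more than $1/3$, then $r>s$, and $a$ can give him $[s,y]$. This gives \eqref{eq:sup}.

Now fix any $e$. The others can give $b$ the piece $[0,s]$ by taking $r\geq s$ and $d=s$. They can give him $[s,t]$ by taking $r<s$, $z=t$ and $d=s$. They can give him $[t,1]$ by taking $r\leq e$ and letting $a$ choose $[e,t]$. Finally, they can give him $[r,z]$ with $r$ near $0$ and $z$ near $1$. In particular, $b$ is exposed while he signals $e$.
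\end{proof}

\subsection{Ending B}

Here $s<x$. First, agent $a$ marks $w=x_a^2$. Define
\[
F=\al{bac}{s,y},\qquad
L=\begin{cases}\al{cab}{x,t}&\text{if }w\leq t,\\ \al{cba}{s,t}&\text{if }w>t.\end{cases}
\]
If $w\leq y$, agents $c$ and $a$ evaluate their pieces in turn. The outcome is $L$ if both strictly prefer it to $F$, and $F$ otherwise.

If $w>y$, define also
\[
G=\begin{cases}\al{bca}{s,w}&\text{if }t\leq y,\\ \al{bca}{s,y}&\text{if }t>y,\end{cases}
\qquad H=\al{acb}{x,t},
\]
and proceed as follows.
\begin{enumerate}
\item Agent $c$ chooses a \emph{tentative} allocation among $L$, $G$ and $H$.
\item The tentative allocation is revised in two cases.
\begin{enumerate}[label=(R\arabic*)]
\item Suppose that $t\leq y$, that $c$ chose $G$, and that he values $[x,t]$ at $1/3$ or more. He signals one of $a$ and $b$, and that agent signals whether the tentative allocation is $G$ or $H$.
\item Suppose that $w>t$ and that $c$ chose $L$. He marks $r=x_c^1$ and signals whether the second cut stays at $t$ or moves to $w$. Then $a$ signals whether the first cut stays at $s$ or moves to $r$.
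\end{enumerate}
\item Agent $a$ chooses between the tentative allocation and $F$.
\end{enumerate}

\begin{lemma}\label{lem:B}
Ending B is sound.
\end{lemma}

\begin{proof}
\emph{Proportionality.} The piece of $b$ always contains one of his shares. If $w\leq y$, then $F$ is proportional, and $L$ replaces it only when $a$ and $c$ gain. Let $w>y$. The pieces of $c$ in $L$ and $G$ cover $[0,y]$, so the piece he chooses is worth at least $1/3$. In particular $r\leq s$ in (R2). The revisions and $F$ also leave him at least $1/3$. Every tentative allocation gives $a$ a piece containing one of his shares, and he replaces it only by a weakly better piece.

\emph{What $a$ can do.} When $w>y$, agent $a$ can keep any tentative allocation, and he can also overturn it. To keep it, he concentrates $[0,x]$ on $[0,s]$ and $[m_a,w]$ on $[y,w]$. Then $[s,y]$ is worth about $1/6$. To overturn it, he concentrates $[0,x]$ on $[s,x]$, the interval $[m_a,w]$ near $m_a$, and $[w,1]$ near $1$. Then $[s,y]$ is worth about $2/3$ and every tentative piece about $1/3$. No cut lies inside his dial, so either behavior can be combined with any signal.

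\emph{What $c$ can do.} His intervals $[0,m_c]$, $[m_c,y]$ and $[y,1]$ are worth $1/2$, $1/6$ and $1/3$. We use three kinds of types.
\begin{enumerate}[label=(C\arabic*)]
\item He concentrates $[0,m_c]$ near $0$ and $[y,1]$ near $1$. Then $L$ is worth about $1/2$ to him, $F$ is worth $1/3$, and $G$ and $H$ at most about $1/6$.
\item He concentrates $[0,m_c]$ on $[s,x]$ and $[y,1]$ near $1$. If $w>y$ and $t>y$, he chooses $G$, which is worth about $2/3$.
\item He concentrates $[0,m_c]$ on $[x,m_a]$ and $[y,1]$ near $y$. If $w\leq y$, he refuses $L$. If $w>y$, he chooses $H$ when $t>y$ and triggers (R1) when $t\leq y$.
\end{enumerate}
With (C3) and $w>y$, the allocation $H$ can thus be made tentative without the help of $a$, and also without the help of $b$.

\emph{The pieces of $b$.} The others can give him $[0,s]$ by taking $w\leq y$ and (C3). They can give him $[t,1]$ by making $H$ tentative and keeping it. With $w>\max(t,y)$ and (C1), they can give him $[s,t]$ or $[r,w]$ through (R2). Here $r$ can be near $0$ and $w$ near $1$.

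\emph{The node at which $a$ marks $w$.} Put $\mu=\max\{1/3,\,u_a([s,y])\}$. The truth guarantees him $\mu$. If he reports $w\leq y$, the others can enforce $F$. If he reports $w>y$, they can make $H$ tentative, which leaves him $[0,x]$ or $[s,y]$. So no report guarantees more than $\mu$, and \eqref{eq:inf} holds.

Whatever he reports, his piece lies in $[0,x]$, $[s,y]$, $[x,t]$ or $[\min(t,y),1]$. For \eqref{eq:sup}, let $K$ be one of the last two intervals and suppose that $u_a(K)>\mu$. We show that the truth can yield $K$. If $K=[x,t]$, his true mark satisfies $w<t$. If $K=[t,1]$, it satisfies $w>t$. In both cases $L$ gives him $K$, and (C1) delivers it, with the second cut left at $t$. Otherwise $K=[y,1]$ and $t>y$. Then $w>y$, the allocation $G$ gives him $K$, and (C2) delivers it. In each case $a$ himself prefers $K$ to his piece in $F$.

\emph{The later nodes.} If $w\leq y$, truth is dominant in the vote. Let $w>y$. All nodes of $c$ precede the remaining nodes of $a$ and $b$. Whatever $c$ pretends, $a$ can overturn the result and hold him to $[y,1]$, so \eqref{eq:inf} holds. His final piece is $[y,1]$ or lies in one of the three pieces he chooses from. If he is truthful, the others can give him the whole of the best one, so \eqref{eq:sup} holds.

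If $b$ signals in (R1), he ends with $[0,s]$ or $[t,1]$, and both are worth $1/3$ to every consistent type. If $a$ signals in (R1), his tentative piece is $[w,1]$ or $[0,x]$, and again both are worth $1/3$. His signal in (R2) does not affect his piece. His final choice ends the mechanism. So truth is dominant at all these nodes.
\end{proof}

\subsection{The opening}

By Lemmas~\ref{lem:A} and~\ref{lem:B}, the mechanism is proportional and satisfies \eqref{eq:inf} and \eqref{eq:sup} in all four endings. It asks a bounded number of queries. It remains to show that the active agent is exposed at every node of the opening.

Fix his pretended type, which may be the true one. We show that the others can give him an interval whose endpoints are arbitrarily close to those of any one of his three shares, or to those of the whole cake. This suffices, since types are non-atomic and one of the shares has true value at most $1/3$.

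Let the others mark any outstanding medians arbitrarily, which fixes the names. If the agent is $b$, the claim follows from soundness. The case of $a$ is the mirror image of the case of $c$, so suppose that he is $c$. Let $x$ be arbitrary and let his shares be $[0,r]$, $[r,y]$ and $[y,1]$. Agent $b$ has revealed only his median, so he can mark $t=y$ and any $s\in(0,m_b)$.
\begin{itemize}
\item For $[y,1]$, use Ending A with $s=x$, and let $a$ choose $[0,x]$.
\item For $[0,r]$ with $r\geq m_b$, use Ending A with $s=x$ and $e=r$, and let $a$ choose $[e,t]$.
\item For $[0,r]$ with $r<m_b$, use Ending A with $s>\max(r,x)$, and let $a$ choose $[z,1]$ and signal $d=r$.
\item For $[r,y]$ with $r\geq x$, use Ending A with $s=x$, and let $a$ choose $[z,1]$ and signal $d=r$.
\end{itemize}
For the two remaining targets, take any $s<\min(r,x)$ and any $w\in(y,1)$, and use Ending B. Agent $c$ chooses $G$, because $[s,w]$ strictly contains both $[r,y]$ and $[x,t]$, whereas $[0,s]$ is a proper part of his first share. Whoever signals in (R1) can retain $G$, and $a$ can keep it. So $c$ receives $[s,w]$. When $r<x$, this interval can be arbitrarily close to $[r,y]$. In every case it can be arbitrarily close to $[0,1]$.

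This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Conclusion}

For connected proportional division among hungry agents, avoiding obvious manipulations after every public history requires a simultaneous move exactly when there are two agents. For larger groups, neither secrecy nor simultaneity is needed, and the order of the number of queries does not increase.

Our mechanisms are existence proofs, and we make no claim that people would manipulate them less. They keep extreme outcomes possible through signals and highly concentrated valuations, which an agent may reasonably regard as unlikely. In this sense Theorem~\ref{thm:main} also shows how much room NOM leaves to the designer, even when it is imposed at every node.

Two questions remain. The first is whether Theorem~\ref{thm:main} holds when queries and cuts are confined to points marked by the agents. The second is whether it holds for all $n\geq3$ against manipulators who adapt their pretended type to later answers. Our three-agent proof uses the fact that the pretended type is fixed from the node under consideration.

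\end{document}
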